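\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Hyp}[1]{\textbf{H\ref{#1}}}

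\begin{document}

\title{Sharp variance bounds for martingale control variates of Euler schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the martingale control variates of Belomestny, Moulines and Samsonov for averages over $n$ steps of an Euler scheme with step size $\gamma$. For a Hermite expansion of order $K$ and a strongly monotone drift, they bounded the variance by a multiple of $\gamma^{K-2}/n$. We prove a non-asymptotic comparison between the reduced and the plain variance which needs neither convexity nor ergodicity, and whose constant depends on $K$ only. Under a weak dissipativity condition it gives the rate $\gamma^{K-1}/n$, using only polynomials of total degree at most $K$ and $K-1$ derivatives of the integrand. We identify the limiting constant and show that the exponent and the number of derivatives are both optimal. For smooth log-concave targets and small steps, linear terms alone bring the asymptotic variance of the Langevin algorithm within a factor two of independent sampling.
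\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging along a Markov chain is the usual way to compute $\pi(f)=\int f\,\rmd\pi$ when the distribution $\pi$ on $\R^d$ cannot be sampled directly. Often $\pi$ is the invariant law of a diffusion, and the chain $(X_k)_{k\ge0}$ is its Euler scheme with step size $\gamma$. A small bias requires a small step, and then about $1/\gamma$ consecutive states are strongly correlated. As a result, the variance of $\pi_n(f)=n^{-1}\sum_{k=1}^nf(X_k)$ is of order $1/(n\gamma)$; see \citet[Theorem~2]{brosse}. One may try to recover this loss by subtracting a control variate, that is, a centered random variable which follows the fluctuations of $\pi_n(f)$.

Many control variates for Markov chains are built from approximate solutions of a Poisson equation; see \citet{hg}, \citet{dk}, \citet{mv} and \citet{brosse}. A related line of work uses the known law of the driving noise. For diffusions on a bounded time interval it goes back to \citet{newton} and \citet{mt}. \citet{aao} expanded Gaussian functionals in Hermite polynomials of the successive increments. They proved a limit theorem for the remainder under Malliavin differentiability assumptions, and treated the Brownian occupation time of a half-line by direct calculation. Further remainder estimates are due to \citet{nyy}. For terminal values of an Euler scheme with three times differentiable data, \citet[Theorems~5 and~6]{bhu} showed that removing the linear terms leaves a variance of order $\gamma$. These remainder estimates concern a fixed time horizon.

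Long-time averages were treated by \citet{bms}, who introduced the martingale decomposition control variate (MAD-CV) estimator. Their main variance bound (Theorem~7 in the arXiv version) is $\gamma^{K-2}/n$, up to a constant that depends on the dimension. It uses the $(K+1)^d-1$ non-constant Hermite polynomials of degree at most $K$ in each coordinate. The drift must be strongly monotone, and both the drift and $f$ must have bounded mixed derivatives of order up to $K$ in each coordinate. For $K=1$ the bound shows no gain over $\pi_n(f)$, although a Gaussian example in the same paper has variance of order $1/n$. We know of no later improvement of this bound.

In this paper we determine the exact order. Our main result, Theorem~\ref{thm:main}, has the form
\[
\text{reduced variance}\ \le\ C_K\Bigl\{\gamma^K\,\Var[\pi_n(f)]+\frac{\gamma^{K-1}}{n^2}\sum_{k=1}^n\sum_{j=0}^{K-1}\Var[\nabla^jf(X_k)]\Bigr\}
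\]
once the derivatives of the drift are normalized. It holds for all $n$ and $d$, assumes nothing about the long-time behaviour of the chain, and needs only the $\binom{d+K}{K}-1$ polynomials of total degree at most $K$. For $K=1$ the function $f$ need not be continuous. The rate $\gamma^{K-1}/n$ follows, with dimension-free constants for strongly monotone drifts, and it persists for non-convex dissipative drifts. We then compute the limiting constant as $\gamma\to0$, and prove that the rate fails unless $f$ has $K-1$ weak derivatives. We also give a version for state-dependent noise. Like the theorem they improve, our results concern the estimator with exact coefficients. The error of estimating these coefficients by regression is not studied here.

Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:repr} and~\ref{sec:trunc} recall the martingale representation and the estimators. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

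\section{Setup}\label{sec:setup}

Let $b:\R^d\to\R^d$ be Lipschitz. We consider the diffusion
\begin{equation}\label{eq:sde}
\rmd\X^x_t=-b(\X^x_t)\,\rmd t+\rmd\mathsf W_t,\qquad \X^x_0=x,
\end{equation}
with generator $\cL=\frac12\Delta-\ps{b}{\nabla}$, and its Euler scheme
\begin{equation}\label{eq:chain}
X_k=\Phi(X_{k-1},Z_k),\quad X_0=x,\qquad \Phi(y,z)=T(y)+\sqrt\gamma z,\quad T(y)=y-\gamma b(y).
\end{equation}
Here $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\R^d$. Put $Pg(y)=\E[g(\Phi(y,Z))]$ and $Qg(y)=\E[g(y+\sqrt\gamma Z)]$, so that $Pg=(Qg)\circ T$.

\begin{exmp}[Unadjusted Langevin algorithm]\label{ex:ula}
If $b=\nabla U/2$ and $\rme^{-U}$ is integrable, then $\pi\propto\rme^{-U}$ is invariant for \eqref{eq:sde}, and \eqref{eq:chain} is the unadjusted Langevin algorithm (ULA) with target $\pi$.
\end{exmp}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a tensor, and $\nabla^jg$ for the tensor of derivatives of order $j$. For random tensors, $\Cov(W,W')=\E\ps{W-\E W}{W'-\E W'}$ and $\Var[W]=\Cov(W,W)$.

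Let $\cW_j$ be the class of Borel functions whose weak derivatives of orders $0,\dots,j$ are bounded by $C_a\rme^{a\|y\|}$ for every $a>0$. In particular, $\cW_0$ contains all Borel functions of polynomial growth. If $g\in\cW_0$, then $Qg$ is smooth and lies in every $\cW_j$, and $Pg\in\cW_1$. For $f\in\cW_j$ set
\[
s_{n,j}^2(f)=\frac1n\sum_{k=1}^n\Var[\nabla^jf(X_k)].
\]
This is well defined because $X_k$ has a density for $k\ge1$. If the $X_k$ were independent, the variance of $\pi_n(f)$ would be $s_{n,0}^2(f)/n$.

\section{Martingale representation}\label{sec:repr}

We recall the construction of \citet{bms}. Let $(H_\alpha)_{\alpha\in\mathbb N_0^d}$ be the orthonormal Hermite polynomials, let $|\alpha|=\sum_i\alpha_i$, and define
\[
a_\alpha[g](y)=\E[g(\Phi(y,Z))H_\alpha(Z)].
\]
Fix $f\in\cW_0$ and $n\ge1$, and put $u_k=\sum_{r=0}^{n-k}P^rf$ for $1\le k\le n$, with $u_{n+1}=0$. The Doob martingale of $\sum_{k=1}^nf(X_k)$ has increments $u_k(X_k)-Pu_k(X_{k-1})$. Expanding each increment in $Z_k$ gives the orthogonal series
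\[
\pi_n(f)-\E[\pi_n(f)]=\frac1n\sum_{k=1}^n\sum_{\alpha\ne0}a_\alpha[u_k](X_{k-1})H_\alpha(Z_k).
\]
For a finite set $\cI$ of non-zero multi-indices, the MAD-CV estimator with exact coefficients is
\begin{equation}\label{eq:est}
\pi_n^{\cI}(f)=\pi_n(f)-\frac1n\sum_{k=1}^n\sum_{\alpha\in\cI}a_\alpha[u_k](X_{k-1})H_\alpha(Z_k).
\end{equation}
It has the same mean as $\pi_n(f)$, and
\begin{equation}\label{eq:var}
\Var[\pi_n^{\cI}(f)]=\frac1{n^2}\sum_{k=1}^n\sum_{\alpha\notin\cI\cup\{0\}}\E\bigl[a_\alpha[u_k](X_{k-1})^2\bigr].
\end{equation}
We say that $\cI$ has \emph{order} $K\ge1$ if
\[
\{\alpha:1\le|\alpha|\le K\}\ \subseteq\ \cI\ \subseteq\ \{\alpha:1\le\max\nolimits_i\alpha_i\le K\}.
\]
The largest such set is the one used by \citet{bms}. Our results hold for all of them. For $K=1$, the smallest set has $d$ elements and the largest has $2^d-1$.

\begin{exmp}\label{ex:gauss}
Let $d=1$, $b(y)=my$ and $\rho=1-m\gamma\in(0,1)$. The invariant law of the chain is $\pi_\gamma=\mathcal N(0,s^2)$ with $s^2=\gamma/(1-\rho^2)$. For $f(y)=H_q(y/s)$, $q\ge1$, the addition formula for Hermite polynomials gives $Pf=\rho^qf$ and $\pi_\gamma(a_j[f]^2)=\binom qj(1-\rho^2)^j\rho^{2(q-j)}$. Hence, with $\cI=\{1,\dots,K\}$,
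\begin{equation}\label{eq:binom}
\lim_{n\to\infty}n\Var[\pi_n^{\cI}(f)]=\frac1{(1-\rho^q)^2}\sum_{j=K+1}^q\binom qj(1-\rho^2)^j\rho^{2(q-j)}.
\end{equation}
For fixed $q>K$ this is of exact order $\gamma^{K-1}$.
\end{exmp}

\section{The truncated MAD-CV estimator}\label{sec:trunc}

In practice only $n_0$ of the functions $P^rf$ are computed. The truncated estimator $\pi^{\cI}_{n,n_0}(f)$ is defined by \eqref{eq:est} with $u_k$ replaced by $\sum_{r=0}^{(n-k)\wedge(n_0-1)}P^rf$. The discarded part of $u_k$ is $\sum_{r=0}^{n-n_0-k}P^r(P^{n_0}f)$. This is the function $u_k$ associated with the integrand $P^{n_0}f$ and the horizon $n-n_0$. By orthogonality,
\begin{equation}\label{eq:trunc}
\Var[\pi^{\cI}_{n,n_0}(f)]\le\Var[\pi^{\cI}_n(f)]+\frac1{n^2}\Var\Bigl[\sum_{k=1}^{n-n_0}P^{n_0}f(X_k)\Bigr],
\end{equation}
where empty sums are zero.

\medskip\noindent\textbf{Example~\ref{ex:gauss} (continued).}
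For $f(y)=y$ the truncated estimator has asymptotic variance $\rho^{2n_0}/(m^2\gamma)$. The rate $\gamma^{K-1}/n$ therefore requires $n_0\ge(1-o(1))K\log(1/\gamma)/(2m\gamma)$.

\section{Gaussian noise model}\label{sec:main}

\subsection{A dimension-free variance bound}

For a tensor $A$, let $\|A\|_*$ be the largest Hilbert--Schmidt norm that can be obtained by contracting one index of $A$ with a unit vector. For a matrix this is the operator norm. For third derivatives of a potential it is the norm used by \citet{cg}. We regard $\nabla^jb(y)$ as a tensor with $j+1$ indices.

\begin{assumption}[$q$]\label{H:smooth}
The drift $b$ is of class $C^q$, and there is $\Lambda>0$ such that $\|\nabla^jb(y)\|_*\le\Lambda^{(j+1)/2}$ for all $y\in\R^d$ and $1\le j\le q$.
\end{assumption}

In a fixed dimension this only says that the derivatives of orders $1,\dots,q$ are bounded. For the drift $b_i(y)=y_i+a\sin y_{i+1}$ (indices modulo $d$) from the experiments of \citet{bms}, one can take $\Lambda=1+|a|$ for all $d$ and $q$.

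\begin{theorem}\label{thm:main}
For every $K\ge1$ there is a constant $C_K$, depending on $K$ only, with the following property. Assume \Hyp{H:smooth}$(K\vee2)$, and let $\cI$ have order $K$. Then for all $f\in\cW_{K-1}$, $x\in\R^d$, $n\ge1$ and $0<\gamma\le1/(2\Lambda)$,
\begin{equation}\label{eq:main}
\Var[\pi^{\cI}_n(f)]\le C_K\Bigl\{(\Lambda\gamma)^K\,\Var[\pi_n(f)]+\frac{(\Lambda\gamma)^{K-1}}n\sum_{j=0}^{K-1}\Lambda^{-j}s_{n,j}^2(f)\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

Any bound of order $1/(n\gamma)$ on the plain variance can be inserted into \eqref{eq:main}. We start with the drift condition of \citet{bms}.

\begin{assumption}\label{H:mono}
There are $L,m>0$ such that $b$ is $L$-Lipschitz and $\ps{b(y)-b(y')}{y-y'}\ge m\|y-y'\|^2$ for all $y,y'$.
\end{assumption}

Let $\rho$ be the Lipschitz constant of $T$. Under \Hyp{H:mono} and for $\gamma\le m/L^2$,
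\begin{equation}\label{eq:rho}
\rho^2\le1-2m\gamma+L^2\gamma^2\le1-m\gamma .
\end{equation}

\begin{corollary}\label{cor:mono}
Assume \Hyp{H:mono} and $\gamma\le m/L^2$. For every $f\in\cW_0$,
\begin{equation}\label{eq:truncmono}
\Var[\pi^{\cI}_{n,n_0}(f)]\le\Var[\pi^{\cI}_n(f)]+\frac{4\rho^{2n_0}}{m\gamma n}\,s_{n,0}^2(f).
\end{equation}
If the assumptions of Theorem~\ref{thm:main} hold as well, then
\[
\Var[\pi^{\cI}_n(f)]\le\frac{5C_K(\Lambda\gamma)^{K-1}}n\Bigl\{\frac\Lambda m\,s_{n,0}^2(f)+\sum_{j=1}^{K-1}\Lambda^{-j}s_{n,j}^2(f)\Bigr\}.
\]
\end{corollary}
\begin{proof}
See Section~\ref{proof:cor}.
\end{proof}

For instance, if $K=1$ and $f$ is the indicator of an arbitrary Borel set, the variance is at most a universal constant times $\Lambda/(mn)$. When $f$ has one derivative, the case $K=1$ needs no second derivative of $b$, and the constant is explicit.

\begin{proposition}\label{prop:one}
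Suppose that $\rho<1$, $f\in\cW_1$ and $\cI$ has order $1$. Then
\[
\Var[\pi^{\cI}_n(f)]\le\frac{\gamma}{2(1-\rho^2)\,n^2}\sum_{k=1}^n\E\|\nabla f(X_k)\|^2 .
\]
Under \Hyp{H:mono} and for $\gamma\le m/L^2$, this is at most $\sup\|\nabla f\|^2/(2mn)$.
\end{proposition}
\begin{proof}
See Section~\ref{proof:cor}.
\end{proof}

By \eqref{eq:binom} with $K=1$ and $q=2$, the first bound is attained in the limit $n\to\infty$.

\begin{remark}\label{rem:compare}
Under the hypotheses of \citet[Theorem~7]{bms}, both of their bounds hold with $\gamma^{K-1}$ in place of $\gamma^{K-2}$. Indeed, those hypotheses imply \Hyp{H:smooth}$(K)$, \Hyp{H:mono} and the boundedness of $\nabla f,\dots,\nabla^Kf$. Lemma~\ref{lem:contr} below gives $s^2_{n,j}(f)\le\sup\|\nabla^{j+1}f\|^2/m$ for $j<K$. We apply Corollary~\ref{cor:mono} if $K\ge2$ and Proposition~\ref{prop:one} if $K=1$. For $\gamma>1/(2\Lambda)$ the bound on the plain variance suffices. For their truncation point $n_0=\lceil K\log(1/\gamma)/(2m\gamma)\rceil$ and $\gamma<1$, \eqref{eq:rho} gives
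\[
\rho^{2n_0}\le\gamma^K\exp\{KL^2\gamma\log(1/\gamma)/(2m)\}\le\gamma^K\rme^{KL^2/(2m)} .
\]
Thus the last term of \eqref{eq:truncmono} is also $O(\gamma^{K-1}/n)$.
\end{remark}

\subsection{Non-convex drifts and the exact constant}

The following condition is familiar from the analysis of ULA; see \citet[Remark~4]{brosse}.

\begin{assumption}\label{H:diss}
There are $\mu,c_0>0$ such that $\ps{b(y)}{y}\ge\mu(\|y\|+\|b(y)\|^2)-c_0$ for all $y$.
\end{assumption}

It places no restriction on $b$ in bounded sets, so multimodal targets are allowed. Since $b$ is Lipschitz, it holds whenever $\liminf_{\|y\|\to\infty}\ps{b(y)}{y}/\|y\|^2>0$, and in particular under \Hyp{H:mono}.

\begin{corollary}\label{cor:diss}
Assume \Hyp{H:smooth}$(K\vee2)$ and \Hyp{H:diss}. Let $\cI$ have order $K$, $f\in\cW_{K-1}$ and $x\in\R^d$. There are $\gamma_0,c,C>0$ such that for all $\gamma\le\gamma_0$ and $n,n_0\ge1$,
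\[
\Var[\pi^{\cI}_n(f)]\le\frac{C\gamma^{K-1}}n,\qquad
\Var[\pi^{\cI}_{n,n_0}(f)]\le\frac Cn\Bigl(\gamma^{K-1}+\frac{\rme^{-c\gamma n_0}}\gamma\Bigr).
\]
\end{corollary}
\begin{proof}
See Section~\ref{proof:cor}.
\end{proof}

Under \Hyp{H:smooth}$(2)$ and \Hyp{H:diss}, the diffusion has a unique invariant law $\pi$, and for $f\in\cW_0$ the integral
\[
\hat f(x)=\int_0^\infty\{\E[f(\X^x_t)]-\pi(f)\}\,\rmd t
\]
converges (Lemma~\ref{lem:limit}). This is the usual solution of the Poisson equation $-\cL\hat f=f-\pi(f)$.

\begin{theorem}\label{thm:sharp}
Assume \Hyp{H:smooth}$(K+2)$ and \Hyp{H:diss}, and let $\cI$ have order $K$. For $f\in\cW_0$ and small $\gamma$, the limit $\sigma^2_{\cI,\gamma}(f)=\lim_{n\to\infty}n\Var[\pi_n^{\cI}(f)]$ exists and does not depend on $x$.
\begin{enumerate}
\item[(i)] If $f\in\cW_{K-1}$, then, with derivatives taken in the weak sense,
\begin{equation}\label{eq:const}
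\lim_{\gamma\to0}\gamma^{1-K}\sigma^2_{\cI,\gamma}(f)=\sum_{|\alpha|=K+1,\ \alpha\notin\cI}\frac{\pi\bigl((\partial^\alpha\hat f)^2\bigr)}{\alpha!}<\infty .
\end{equation}
The limit is positive unless $\hat f$ is a.e.\ a polynomial of degree at most $K$ in each coordinate.
\item[(ii)] If $f\in\cW_0$ and $\liminf_{\gamma\to0}\gamma^{1-K}\sigma^2_{\cI,\gamma}(f)<\infty$, then $f$ has locally square integrable weak derivatives up to order $K-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:sharp}.
\end{proof}

Thus, for each such drift, the exponent $K-1$ is exact for all $f\in\cW_{K-1}$ outside a finite-dimensional space (modulo null functions). By (ii), the number of derivatives of $f$ in Theorem~\ref{thm:main} cannot be lowered. For the smallest set $\cI$, the limit is $\pi(\|\nabla^{K+1}\hat f\|^2)/(K+1)!$. This is a long-time counterpart of the limiting variance in \citet[Theorem~3.2]{aao}.

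\begin{corollary}\label{cor:logconcave}
In Example~\ref{ex:ula}, let $U\in C^4(\R^d)$ be convex with bounded derivatives of orders $2$, $3$ and $4$. If $\cI$ has order $1$, then for every $f\in\cW_0$,
\[
\lim_{\gamma\to0}\ \lim_{n\to\infty}n\Var[\pi_n^{\cI}(f)]\le2\,\Var_\pi(f).
\]
The constant $2$ is optimal.
\end{corollary}
\begin{proof}
See Section~\ref{proof:logconcave}.
\end{proof}

This bound involves neither the dimension nor the conditioning of the target.

\subsection{State-dependent noise}

With one more derivative of $f$, and constants that may depend on $d$, the comparison extends to general elliptic Euler schemes. The definitions of $P$ and $s^2_{n,j}$, and those of Section~\ref{sec:repr}, apply unchanged.

\begin{theorem}\label{thm:mult}
Let $\Phi(y,z)=y-\gamma b(y)+\sqrt\gamma\,\Sigma(y)z$. Suppose that $b$ and $\Sigma:\R^d\to\R^{d\times d}$ are $C^K$ with bounded derivatives of orders $1,\dots,K$, that $\Sigma$ is bounded, and that $\Sigma\Sigma^\top\succeq\lambda\Id$ for some $\lambda>0$. There are $C,\gamma_0>0$, depending only on $d,K,\lambda$ and these bounds, such that for all $\cI$ of order $K$, $f\in C^K\cap\cW_K$, $x\in\R^d$, $n\ge1$ and $\gamma\le\gamma_0$,
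\[
\Var[\pi_n^{\cI}(f)]\le C\Bigl\{\gamma^K\Var[\pi_n(f)]+\frac{\gamma^{K-1}}n\sum_{j=1}^Ks^2_{n,j}(f)\Bigr\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{proof:mult}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Notations}

For a real or tensor valued function $g$ and $j\ge0$, put
\[
R_jg=\sum_{|\alpha|>j}\|a_\alpha[g]\|^2,\qquad V_j=\sum_{k=1}^n\E[R_ju_k(X_{k-1})],\qquad F_j=n\,s_{n,j}^2(f).
\]
At each point, $(R_jg)^{1/2}$ is a seminorm in $g$. Since $R_0g=P\|g\|^2-\|Pg\|^2$,
\begin{equation}\label{eq:total}
\E[R_0g(X_{k-1})]=\Var[g(X_k)]-\Var[Pg(X_{k-1})].
\end{equation}
By \eqref{eq:var}, if $\cI$ has order $K$,
\begin{equation}\label{eq:VK}
n^2\Var[\pi_n^{\cI}(f)]\le V_K\le\dots\le V_0=n^2\Var[\pi_n(f)]<\infty .
\end{equation}
We write $DA$ for the Jacobian matrix of a vector field $A$, $\|\cdot\|_{\op}$ for the operator norm, $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and $\omega_a(y)=\rme^{a\langle y\rangle}$.

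The chain $\sqrt\Lambda X_k$ is an Euler scheme with step $\Lambda\gamma$ and drift $\Lambda^{-1/2}b(\Lambda^{-1/2}\cdot)$. Replacing $f$ by $f(\Lambda^{-1/2}\cdot)$ leaves all estimators unchanged. This rescaling multiplies $s^2_{n,j}(f)$ by $\Lambda^{-j}$ and both sides of \eqref{eq:const} by $\Lambda^{1-K}$, and it preserves \Hyp{H:diss} with other constants. \emph{Whenever \Hyp{H:smooth} is assumed, we therefore take $\Lambda=1$ and $\gamma\le1/2$.} The lemmas used below are proved in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Instead of bounding the derivatives of $u_k$ pointwise, we sum their conditional variances along the chain, and the sum telescopes. This is a discrete form of the $\Gamma_2$ computation \citep{bgl}. The term contributed by $f$ is then integrated by parts, which saves one derivative. In this proof $C$ depends on $K$ only.

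Put $Y_k=T(X_{k-1})$ and, for $i\ge1$,
\[
w^i_k=\nabla^iQu_k(Y_k),\qquad E_i=\sum_{k=1}^n\E\|w_k^i\|^2 .
\]
Lemma~\ref{lem:hermite} gives
\begin{equation}\label{eq:Ei}
\gamma^iE_i\le i!\,V_{i-1},\qquad i\ge1 .
\end{equation}
Let $v_k=Pu_{k+1}$ for $0\le k\le n$. Then $v_k\in C^K\cap\cW_K$, $v_n=0$, and $u_k=f+v_k$ for $k\ge1$.

Fix $1\le j\le K$. We have $R_ju_k\le2R_{j-1}f+2R_jv_k$. By Lemma~\ref{lem:hermite} and \eqref{eq:total},
\begin{equation}\label{eq:split}
V_j\le2\gamma^{j-1}F_{j-1}+\gamma^jS,\qquad S=\sum_{k=1}^n\E[R_0(\nabla^jv_k)(X_{k-1})].
\end{equation}

\emph{Telescoping.} Set $W_k=\nabla^jv_k(X_k)$ and $G_k=\nabla^jQf(Y_k)$. Since $v_k=u_k-f$,
\[
P(\nabla^jv_k)(X_{k-1})=\nabla^jQv_k(Y_k)=w_k^j-G_k .
\]
Since $v_{k-1}=(Qu_k)\circ T$, Lemma~\ref{lem:chain} gives
\[
W_{k-1}=w_k^j+\gamma r_k,\qquad\|r_k\|\le C\sum_{i=1}^j\|w_k^i\| .
\]
Both $W_0$ and $W_n$ are deterministic, so $\sum_{k=1}^n\Var[W_k]=\sum_{k=1}^n\Var[W_{k-1}]$. Hence \eqref{eq:total} yields
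\begin{align}
S&=\sum_{k=1}^n\bigl\{\Var[w_k^j+\gamma r_k]-\Var[w_k^j-G_k]\bigr\}\notag\\
&=\sum_{k=1}^n\bigl\{2\gamma\Cov(w_k^j,r_k)+\gamma^2\Var[r_k]+2\Cov(w_k^j,G_k)-\Var[G_k]\bigr\}\notag\\
&\le C\gamma\sum_{i=1}^jE_i+2\sum_{k=1}^n\Cov(w_k^j,G_k).\label{eq:tele}
\end{align}

\emph{Integration by parts.} For $(i_1,\dots,i_{j-1})\in\{1,\dots,d\}^{j-1}$ write $\partial=\partial_{i_1}\cdots\partial_{i_{j-1}}$. Apply Lemma~\ref{lem:ibp}(ii) to the function $\partial Qf$ and the vector field $\nabla\partial Qu_k$. Summing over the indices by the Cauchy--Schwarz inequality, we get
\[
|\Cov(w_k^j,G_k)|\le C\,\Var[\nabla^{j-1}Qf(Y_k)]^{1/2}\bigl(\E\|w_k^{j+1}\|^2+\E\|w_k^j\|^2\bigr)^{1/2}.
\]
The variable $\nabla^{j-1}Qf(Y_k)$ is the conditional expectation of $\nabla^{j-1}f(X_k)$ given $X_{k-1}$. Its variance is therefore at most $\Var[\nabla^{j-1}f(X_k)]$, and
\begin{equation}\label{eq:cross}
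\sum_{k=1}^n|\Cov(w_k^j,G_k)|\le CF_{j-1}^{1/2}(E_{j+1}+E_j)^{1/2}.
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:Ei}--\eqref{eq:cross},
\[
V_j\le2\gamma^{j-1}F_{j-1}+C\sum_{i=0}^{j-1}\gamma^{j-i}V_i+C(\gamma^{j-1}F_{j-1})^{1/2}(V_j+\gamma V_{j-1})^{1/2}.
\]
The last term is at most $\frac12(V_j+\gamma V_{j-1})+C\gamma^{j-1}F_{j-1}$. Since $V_j$ is finite, we obtain
\[
\gamma^{-j}V_j\le C\Bigl\{\gamma^{-1}F_{j-1}+\sum_{i=0}^{j-1}\gamma^{-i}V_i\Bigr\},\qquad1\le j\le K .
\]
By induction, $V_K\le C\{\gamma^KV_0+\gamma^{K-1}\sum_{j<K}F_j\}$. In view of \eqref{eq:VK}, this proves \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries~\ref{cor:mono}, \ref{cor:diss} and Proposition~\ref{prop:one}}\label{proof:cor}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
For $g\in\cW_0$, Lemma~\ref{lem:contr} gives
\[
|\Cov(g(X_k),g(X_{k+r}))|=|\Cov(g(X_k),P^rg(X_k))|\le\tfrac12\rho^r\{\Var[g(X_k)]+\Var[g(X_{k+r})]\}.
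\]
By \eqref{eq:rho}, $(1+\rho)/(1-\rho)\le4/(m\gamma)$. Hence, for every $N$,
\[
\Var\Bigl[\sum_{k=1}^Ng(X_k)\Bigr]\le\frac4{m\gamma}\sum_{k=1}^N\Var[g(X_k)].
\]
With $g=P^{n_0}f$, Lemma~\ref{lem:contr} and \eqref{eq:trunc} give \eqref{eq:truncmono}. With $g=f$, Theorem~\ref{thm:main} and $m\le\Lambda$ give the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Almost everywhere, $\|\nabla u_k\|\le\|\nabla f\|+\rho\|P\nabla u_{k+1}\|$. By the Cauchy--Schwarz inequality,
\[
\|\nabla u_k\|^2\le(1-\rho^2)^{-1}\|\nabla f\|^2+\|P\nabla u_{k+1}\|^2 .
\]
Put $e_k=\E\|P\nabla u_{k+1}(X_k)\|^2$, so that $e_n=0$. Then
\[
\E[R_0(\nabla u_k)(X_{k-1})]=\E\|\nabla u_k(X_k)\|^2-e_{k-1}\le\frac{\E\|\nabla f(X_k)\|^2}{1-\rho^2}+e_k-e_{k-1}.
\]
Sum over $k$, and use $R_1u_k\le\frac\gamma2R_0(\nabla u_k)$ from Lemma~\ref{lem:hermite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diss}]
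By Lemma~\ref{lem:erg}, $\E[\omega_\mu(X_k)]$ is bounded uniformly in $k$ and small $\gamma$. Hence the quantities $s^2_{n,j}(f)$, $j<K$, are uniformly bounded. If $|g|\le\omega_{\mu/2}$, the same lemma gives
\[
|\Cov(g(X_k),g(X_{k+r}))|=|\Cov(g(X_k),P^rg(X_k)-\pi_\gamma(g))|\le C\rme^{-c\gamma r}.
\]
Thus $\Var[\sum_{k\le N}g(X_k)]\le CN/\gamma$. Apply this to $f$ in \eqref{eq:main}. In \eqref{eq:trunc}, apply it to $P^{n_0}f-\pi_\gamma(f)$, which is bounded by $C\rme^{-c\gamma n_0}\omega_{\mu/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{proof:sharp}

Constants may now depend on $d$, $K$, $b$ and $f$, but not on $\gamma$. We use the invariant law $\pi_\gamma$ of Lemma~\ref{lem:erg} and the function $\hat f_\gamma=\gamma\sum_{r\ge0}\{P^rf-\pi_\gamma(f)\}$ of Lemma~\ref{lem:limit}. It satisfies $\pi_\gamma(\hat f_\gamma)=0$ and
\begin{equation}\label{eq:dpoisson}
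\hat f_\gamma=\gamma\{f-\pi_\gamma(f)\}+P\hat f_\gamma .
\end{equation}
Put $\omega=\omega_{\mu/4}$ and $\mathcal J=\{\alpha:|\alpha|=K+1,\ \alpha\notin\cI\}$. The set $\mathcal J$ contains the multi-indices of all the pure derivatives $\partial_i^{K+1}$.

\emph{Step 1: the limit in $n$.} Let $R_{\cI}g=\sum_{\alpha\notin\cI\cup\{0\}}a_\alpha[g]^2$. This is the square of a seminorm that vanishes on constants, and $R_{\cI}g\le P(g^2)$. By Lemma~\ref{lem:erg}, $u_k-\gamma^{-1}\hat f_\gamma$ differs from a constant by at most $C\gamma^{-1}\rme^{-c\gamma(n-k)}\omega$. Hence, for fixed $\gamma$, \eqref{eq:var} gives
\[
n^2\Var[\pi_n^{\cI}(f)]=\gamma^{-2}\sum_{k=1}^n\E[R_{\cI}\hat f_\gamma(X_{k-1})]+O(1),\qquad n\to\infty .
\]
Using Lemma~\ref{lem:erg} again,
\begin{equation}\label{eq:asvar}
\sigma^2_{\cI,\gamma}(f)=\gamma^{-2}\pi_\gamma(R_{\cI}\hat f_\gamma).
\end{equation}
The same argument applies to $\cI=\emptyset$, that is, to $\pi_n(f)$. For $\cI$ of order $K$, Lemma~\ref{lem:hermite} now yields
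\begin{equation}\label{eq:lead}
0\le\gamma^{1-K}\sigma^2_{\cI,\gamma}(f)-\sum_{\alpha\in\mathcal J}\frac{\pi_\gamma\bigl((\partial^\alpha Q\hat f_\gamma)^2\circ T\bigr)}{\alpha!}\le\gamma^{-K-1}\pi_\gamma(R_{K+1}\hat f_\gamma).
\end{equation}

\emph{Step 2: smooth integrands.} Suppose that $f$ is smooth and lies in every $\cW_j$. By \eqref{eq:dpoisson}, $\hat f_\gamma\in C^{K+2}\cap\cW_{K+2}$. So $M_j=\sup\|\nabla^j\hat f_\gamma\|/\omega$ is finite for $j\le K+2$. We claim that $M_j$ stays bounded as $\gamma\to0$. For $j=0$ this is part of Lemma~\ref{lem:limit}.

Let $j\ge1$. By \eqref{eq:dpoisson}, Lemma~\ref{lem:chain} and $P\omega\le C\omega$,
\[
\|\nabla^j\hat f_\gamma-P\nabla^j\hat f_\gamma\|\le C\gamma(1+M_1+\dots+M_j)\,\omega .
\]
Take $\tau\in[\gamma,1]$ and $N=\lceil\tau/\gamma\rceil$. Lemma~\ref{lem:ibp}(i), applied with constant vector fields and an arbitrary starting point, gives
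\[
\|P^N\nabla^j\hat f_\gamma\|\le C\tau^{-1/2}\bigl(P^N\|\nabla^{j-1}\hat f_\gamma\|^2\bigr)^{1/2}\le C\tau^{-1/2}M_{j-1}\,\omega .
\]
Write $\Id=P^N+\sum_{r<N}P^r(\Id-P)$, and use $P^r\omega\le C\omega$ and $N\gamma\le2\tau$. We find
\[
M_j\le C\tau^{-1/2}M_{j-1}+C\tau(1+M_1+\dots+M_j),
\]
with $C$ independent of $\tau$. Fix $\tau$ such that $C\tau\le1/2$. For $\gamma\le\tau$ the claim follows by induction on $j$.

By Lemma~\ref{lem:limit} and the Arzel\`a--Ascoli theorem, $\hat f_\gamma\to\hat f$ locally uniformly, together with all derivatives up to order $K+1$. Moreover,
\begin{equation}\label{eq:growth}
\|\nabla^j\hat f\|\le C\omega,\qquad0\le j\le K+2,
\end{equation}
where the derivative of order $K+2$ is a weak one. For $\alpha\in\mathcal J$, the functions $(\partial^\alpha Q\hat f_\gamma)\circ T=P\partial^\alpha\hat f_\gamma$ are bounded by $C\omega$ and converge locally uniformly to $\partial^\alpha\hat f$. Since $\pi_\gamma\to\pi$ and $\pi_\gamma(\omega^4)\le C$, the sum in \eqref{eq:lead} converges to the sum in \eqref{eq:const}. By Lemma~\ref{lem:hermite},
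\[
R_{K+1}\hat f_\gamma\le\gamma^{K+2}P\|\nabla^{K+2}\hat f_\gamma\|^2,
\]
so the right side of \eqref{eq:lead} is $O(\gamma)$. This proves \eqref{eq:const} for smooth $f$.

The third derivatives of $\hat f_\gamma$ are bounded by $C\omega$, so Taylor's formula gives $\gamma^{-1}(P\hat f_\gamma-\hat f_\gamma)\to\cL\hat f$ pointwise. Thus \eqref{eq:dpoisson} implies
\begin{equation}\label{eq:poisson}
-\cL\hat f=f-\pi(f).
\end{equation}

\emph{Step 3: approximation.} Let $f\in\cW_0$, and let $f^\varepsilon$, $\varepsilon\le1$, be its convolution with a standard mollifier supported in the ball of radius $\varepsilon$. Step~2 applies to $f^\varepsilon$; write $\hat f^\varepsilon$ for its Poisson solution. We have $f^\varepsilon\to f$ a.e.\ and $|f^\varepsilon|\le C\omega$ uniformly in $\varepsilon$. By Lemma~\ref{lem:limit} and dominated convergence, $\hat f^\varepsilon\to\hat f$ pointwise and in $L^2_{\loc}$. Hence \eqref{eq:poisson} holds in the sense of distributions for every $f\in\cW_0$.

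Now let $f\in\cW_{K-1}$ and $g=f-f^\varepsilon$. Then $|\hat g_\gamma|\le C\omega$ uniformly in $\varepsilon$. By \eqref{eq:asvar} and \eqref{eq:dpoisson},
\[
\gamma\sigma^2_{\emptyset,\gamma}(g)=\gamma^{-1}\pi_\gamma\bigl(\hat g_\gamma^2-(P\hat g_\gamma)^2\bigr)\le2\pi_\gamma(g\hat g_\gamma)\le C\pi_\gamma(g^2)^{1/2}.
\]
Let $n\to\infty$ in Theorem~\ref{thm:main}, and then $\gamma\to0$. This gives
\begin{equation}\label{eq:dense}
\limsup_{\gamma\to0}\gamma^{1-K}\sigma^2_{\cI,\gamma}(f-f^\varepsilon)\le C\pi(g^2)^{1/2}+C\sum_{j<K}\pi(\|\nabla^jg\|^2).
\end{equation}
The right side tends to $0$ with $\varepsilon$, by dominated convergence.

The map $\sigma_{\cI,\gamma}$ is a seminorm. So \eqref{eq:dense} and Step~2, applied to $f^\varepsilon-f^{\varepsilon'}$, show that $\partial^\alpha\hat f^\varepsilon$ is Cauchy in $L^2(\pi)$ for each $\alpha\in\mathcal J$. The density of $\pi$ is locally bounded below, so the limit is the weak derivative $\partial^\alpha\hat f$. Using \eqref{eq:dense} once more, \eqref{eq:const} passes from $f^\varepsilon$ to $f$. If the limit in \eqref{eq:const} vanishes, then $\partial_i^{K+1}\hat f=0$ for all $i$, and $\hat f$ is a polynomial of the stated form. This proves (i).

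\emph{Step 4: the converse.} Under the assumption of (ii), \eqref{eq:lead} shows that $\pi_\gamma((\partial_i^{K+1}Q\hat f_\gamma)^2\circ T)$ is bounded along a sequence $\gamma\to0$, for every $i$. On each ball the densities of $\pi_\gamma$ are bounded below, uniformly in $\gamma$. The map $T$ is a diffeomorphism with $|\det DT|\le2^d$, and $T^{-1}$ tends to the identity locally uniformly. After a change of variables, we see that $\partial_i^{K+1}Q\hat f_\gamma$ is bounded in $L^2_{\loc}$ along the sequence.

By Lemma~\ref{lem:limit}, $Q\hat f_\gamma\to\hat f$ in the sense of distributions. Hence $\partial_i^{K+1}\hat f\in L^2_{\loc}$ for every $i$, and $\sum_i\partial_i^{2K+2}\hat f$ lies in the Sobolev space $\mathrm H^{-K-1}_{\loc}$. The operator $\sum_i\partial_i^{2K+2}$ is elliptic with constant coefficients, so interior regularity gives $\hat f\in\mathrm H^{K+1}_{\loc}$. By \eqref{eq:poisson}, $f\in\mathrm H^{K-1}_{\loc}$. \qed

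\subsection{Proof of Corollary~\ref{cor:logconcave}}\label{proof:logconcave}

Since $U$ is convex and $\rme^{-U}$ is integrable, $U$ grows at least linearly and has a minimizer $y_*$. Let $L_U$ be the Lipschitz constant of $\nabla U$. Convexity and co-coercivity give
\[
\ps{\nabla U(y)}{y-y_*}\ge\max\{U(y)-U(y_*),\ \|\nabla U(y)\|^2/L_U\}.
\]
This implies \Hyp{H:diss}, and \Hyp{H:smooth}$(3)$ holds by assumption. By \eqref{eq:const} it suffices to treat $\cI=\{\alpha:|\alpha|=1\}$, for which the limit is $\frac12\pi(\|\nabla^2\hat f\|^2)$.

For smooth $f$ as in Step~2, use \eqref{eq:poisson} and the identity $\nabla\cL\hat f=\cL\nabla\hat f-\frac12\nabla^2U\,\nabla\hat f$. Two integrations by parts, justified by \eqref{eq:growth} and $\pi(\omega_\mu)<\infty$, give the integrated Bochner formula
\[
4\Var_\pi(f)=4\pi\bigl((\cL\hat f)^2\bigr)=\pi(\|\nabla^2\hat f\|^2)+\pi\bigl(\ps{\nabla^2U\,\nabla\hat f}{\nabla\hat f}\bigr)\ge\pi(\|\nabla^2\hat f\|^2).
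\]
The resulting inequality extends to $f\in\cW_0$ by Step~3.

For optimality take $d=1$, $U(y)=y^2/2$ and $f=H_q$. Then $\Var_\pi(f)=1$ and $\hat f=2H_q/q$, so the limit equals $2(1-1/q)$. \qed

\subsection{Proof of Theorem~\ref{thm:mult}}\label{proof:mult}

Apply \eqref{eq:chaos} below to $z\mapsto g(\Phi(y,z))$. The upper and lower bounds on $\Sigma$ give
\begin{equation}\label{eq:ell}
R_Kg\le C\gamma^KR_0(\nabla^Kg),\qquad\lambda\gamma\|P\nabla g\|^2\le R_0g .
\end{equation}
Let $g\in C^K\cap\cW_K$ and $1\le j\le K$. Differentiating under the expectation,
\[
\nabla^jPg(y)-P\nabla^jg(y)=\sum_{i=1}^j\E\bigl[N_{ij}(y,Z)\nabla^ig(\Phi(y,Z))\bigr].
\]
The entries of the linear maps $N_{ij}$ are polynomials, without constant term, in the $y$-derivatives of orders $1,\dots,j$ of $-\gamma b(y)+\sqrt\gamma\Sigma(y)Z$. The terms of order $\sqrt\gamma$ are linear in $Z$. Hence $\|\E N_{ij}\|\le C\gamma$ and $\E\|N_{ij}\|^2\le C\gamma$ for $\gamma\le1$. Split $\nabla^ig(\Phi(y,Z))$ into its mean and its centered part, and use \eqref{eq:ell}:
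\begin{equation}\label{eq:comm}
\|\nabla^jPg-P\nabla^jg\|^2\le C\sum_{i=1}^j\{\gamma^2\|P\nabla^ig\|^2+\gamma R_0(\nabla^ig)\}\le C\gamma\sum_{i=0}^jR_0(\nabla^ig).
\end{equation}

All the $u_k$ lie in $C^K\cap\cW_K$. Put $S_j=\sum_{k=1}^n\E[R_0(\nabla^ju_k)(X_{k-1})]<\infty$, so that $S_0=V_0$. Fix $j\ge1$ and set
\[
p_k=P\nabla^ju_{k+1}(X_k),\qquad q_k=\nabla^ju_k(X_k)-p_k .
\]
Since $p_0$ and $p_n$ are deterministic, \eqref{eq:total} gives
\[
S_j=\sum_{k=1}^n\{\Var[p_k+q_k]-\Var[p_k]\}=\sum_{k=1}^n\{2\Cov(p_k,q_k)+\Var[q_k]\}.
\]
By \eqref{eq:ell}, $\sum_k\E\|p_k\|^2\le S_{j-1}/(\lambda\gamma)$. By \eqref{eq:comm} and $u_k=f+Pu_{k+1}$, we have $\sum_k\Var[q_k]\le C\gamma\Theta$, where $\Theta=\gamma^{-1}F_j+\sum_{i=0}^jS_i$. Thus, for every $\varepsilon>0$,
\[
S_j\le C(S_{j-1}\Theta)^{1/2}+C\gamma\Theta\le C\varepsilon^{-1}S_{j-1}+C(\varepsilon+\gamma)\Theta .
\]
For small $\varepsilon$ and $\gamma_0$, the term $S_j$ in $\Theta$ can be absorbed, which leaves $S_j\le C\{\gamma^{-1}F_j+\sum_{i<j}S_i\}$. By induction, $S_K\le C\{V_0+\gamma^{-1}\sum_{j=1}^KF_j\}$. Finally $V_K\le C\gamma^KS_K$ by \eqref{eq:ell}. \qed

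\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:hermite}
For $g\in\cW_0$ we have $a_\alpha[g]=\gamma^{|\alpha|/2}(\alpha!)^{-1/2}(\partial^\alpha Qg)\circ T$, and therefore
\[
\gamma^j\|(\nabla^jQg)\circ T\|^2\le j!\,R_{j-1}g,\qquad j\ge1 .
\]
If $g\in\cW_j$, then $(j+1)!\,R_jg\le\gamma^jR_0(\nabla^jg)$. If $g\in\cW_1$, then $R_0g\le\gamma P\|\nabla g\|^2$.
\end{lemma}
\begin{proof}
The formula for $a_\alpha[g]$ follows by differentiating the Gaussian kernel. The first inequality then follows from $\|\nabla^jh\|^2=\sum_{|\alpha|=j}(j!/\alpha!)\|\partial^\alpha h\|^2$.

Let $h\in\cW_j$ have Hermite coefficients $c_\alpha$. Since $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-\mathbf e_i}$, where $\mathbf e_i$ is the $i$-th unit multi-index, Parseval's identity gives
\begin{equation}\label{eq:chaos}
\|\E\nabla^jh(Z)\|^2=j!\sum_{|\alpha|=j}\|c_\alpha\|^2,\qquad\Var[\nabla^jh(Z)]=\sum_{|\alpha|>j}\frac{|\alpha|!}{(|\alpha|-j)!}\|c_\alpha\|^2 .
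\end{equation}
The weights in the last sum are at least $(j+1)!$. Taking $h(z)=g(T(y)+\sqrt\gamma z)$ proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:chain}
Assume \Hyp{H:smooth}$(j)$. For every smooth $G:\R^d\to\R$,
\[
\|\nabla^j(G\circ T)-(\nabla^jG)\circ T\|\le C\gamma\sum_{i=1}^j\|(\nabla^iG)\circ T\|,
\]
where $C$ depends on $j$ only.
\end{lemma}
\begin{proof}
Fix $y$, and let $N_l:\R^d\to(\R^d)^{\otimes l}$ be the linear map $v\mapsto\sum_pv_p\nabla^lT_p(y)$. Then $\|N_1-\Id\|_{\op}\le\gamma$ and $\|N_l\|_{\op}\le\gamma$ for $2\le l\le j$.

By Fa\`a di Bruno's formula, $\nabla^j(G\circ T)(y)$ is a sum over the partitions of $\{1,\dots,j\}$. A partition with blocks of sizes $l_1,\dots,l_i$ contributes $(N_{l_1}\otimes\dots\otimes N_{l_i})\nabla^iG(T(y))$, up to a permutation of indices. The operator norm of a tensor product is the product of the operator norms. The partition into singletons gives the operator $N_1^{\otimes j}$, and $\|N_1^{\otimes j}-\Id\|_{\op}\le(1+\gamma)^j-1\le2^j\gamma$. Any other partition has a block of size at least two, so it gives an operator of norm at most $2^j\gamma$.
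\end{proof}

The matrices $B_l$ in the next proof are a discrete version of the control in the integration by parts formula of \citet{wang}. We need a direction that depends on the endpoint $X_k$, which makes the integral anticipating. We use the following standard fact \citep[Proposition~1.3.1]{nualart}. Let $\zeta$ be a standard Gaussian vector, let $\varphi$ be a function and $h$ a vector field, both in the Gaussian Sobolev space $W^{1,2}$, and put $\delta=\ps{\zeta}{h(\zeta)}-\operatorname{div}h(\zeta)$. Then
\begin{equation}\label{eq:skorokhod}
\E\ps{\nabla\varphi(\zeta)}{h(\zeta)}=\E[\varphi(\zeta)\delta],\qquad\E\delta=0,\qquad\E\delta^2\le\E\|h(\zeta)\|^2+\E\|Dh(\zeta)\|^2 .
\end{equation}

\begin{lemma}\label{lem:ibp}
Assume \Hyp{H:smooth}$(2)$. Let the real functions $g,G$ and the vector fields $A,W$ belong to $C^1\cap\cW_1$. The following bounds hold with a universal constant $C$.
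\begin{enumerate}
\item[(i)] For $k\ge1$,
\[
\bigl|\E\ps{\nabla g(X_k)}{A(X_k)}\bigr|^2\le C\,\Var[g(X_k)]\Bigl\{\E\|DA(X_k)\|^2+\frac{\E\|A(X_k)\|^2}{(k\gamma)\wedge1}\Bigr\}.
\]
\item[(ii)] For $k\ge0$ and $Y=T(X_k)$,
\[
|\Cov(\nabla G(Y),W(Y))|^2\le C\,\Var[G(Y)]\bigl\{\E\|DW(Y)\|^2+\E\|W(Y)\|^2\bigr\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\nabla^2b[v]=\sum_iv_i\partial_iDb$. By \Hyp{H:smooth}$(2)$, $\|\nabla^2b[v]\|\le\|v\|$.

(i) Let $r=k\wedge\lceil1/\gamma\rceil$, so that $(k\gamma)\wedge1\le r\gamma\le2$. Let $J_{l,p}=DT(X_{p-1})\cdots DT(X_l)$, with $J_{l,l}=\Id$. Then $\partial X_p/\partial Z_l=\sqrt\gamma J_{l,p}$ for $1\le l\le p$, and $\|J_{l,p}\|_{\op}\le\rme^2$ when $p-l\le r$. Put $\theta_l=(l-k+r)/r$ and, for $k-r<l\le k$,
\[
B_l=\gamma^{-1/2}\{\theta_l\Id-\theta_{l-1}DT(X_{l-1})\}=\gamma^{-1/2}\{r^{-1}\Id+\gamma\theta_{l-1}Db(X_{l-1})\},\qquad h_l=B_lA(X_k).
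\]
Below, $l$ and $p$ range over $\{k-r+1,\dots,k\}$. We have
\[
\sum_l\sqrt\gamma J_{l,k}B_l=\sum_l(\theta_lJ_{l,k}-\theta_{l-1}J_{l-1,k})=\Id,
\]
and so $\sum_l\ps{\nabla_{Z_l}\{g(X_k)\}}{h_l}=\ps{\nabla g(X_k)}{A(X_k)}$. Apply \eqref{eq:skorokhod} to $\zeta=(Z_{k-r+1},\dots,Z_k)$, conditionally on $X_{k-r}$, and take expectations. By the Cauchy--Schwarz inequality, the left side of (i) is at most
\[
\Var[g(X_k)]\Bigl\{\sum_l\E\|h_l\|^2+\sum_{l,p}\E\|\partial h_l/\partial Z_p\|^2\Bigr\}.
\]
Since $\|B_l\|_{\op}\le3/(r\sqrt\gamma)$, we have $\sum_l\|h_l\|^2\le9\|A(X_k)\|^2/(r\gamma)$. Next,
\[
\frac{\partial h_l}{\partial Z_p}=\sqrt\gamma\,B_l\,DA(X_k)J_{p,k}+\mathbf 1_{\{p<l\}}\,\gamma\theta_{l-1}\nabla^2b(X_{l-1})[A(X_k)]\,J_{p,l-1}.
\]
The Hilbert--Schmidt norm of this matrix is at most $3\rme^2r^{-1}\|DA(X_k)\|+\rme^2\gamma\|A(X_k)\|$. There are $r^2$ pairs $(l,p)$, and $(r\gamma)^2\le8/(r\gamma)$. This proves (i).

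(ii) For $k=0$ the covariance vanishes. For $k\ge1$, put $\overline W=W-\E[W(Y)]$ and apply (i) to
\[
g=G\circ T,\qquad A=(DT)^{-1}(\overline W\circ T).
\]
Here $\|(DT)^{-1}\|_{\op}\le2$, because $\gamma\le1/2$. Since $\ps{\nabla g}{A}=\ps{\nabla G}{\overline W}\circ T$, the left sides of (i) and (ii) coincide. Differentiating $DT\,A=\overline W\circ T$ gives
\[
DA=(DT)^{-1}\{(DW\circ T)\,DT+\gamma\nabla^2b[A]\}.
\]
Thus $\|A(X_k)\|\le2\|\overline W(Y)\|$ and $\|DA(X_k)\|\le3\|DW(Y)\|+2\|\overline W(Y)\|$. This proves (ii) when $k\gamma\ge1$. When $k\gamma<1$, the Gaussian Poincar\'e inequality in $(Z_1,\dots,Z_k)$ gives
\[
\E\|\overline W(Y)\|^2\le\rme^2k\gamma\,\E\|DW(Y)\|^2,
\]
which cancels the factor $1/(k\gamma)$ in (i).
\end{proof}

The last three lemmas are of a standard kind. We prove them in the form in which they were used.

\begin{lemma}\label{lem:contr}
Suppose that $\rho<1$ and $k\ge1$. For $g\in\cW_1$, we have $\Var[g(X_k)]\le\gamma(1-\rho^2)^{-1}\E\|\nabla g(X_k)\|^2$. For $g\in\cW_0$ and $r\ge0$, we have $\Var[P^rg(X_k)]\le\rho^{2r}\Var[g(X_{k+r})]$.
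\end{lemma}
\begin{proof}
Almost everywhere, $\|\nabla Pg\|\le\rho\|(\nabla Qg)\circ T\|$. For $g\in\cW_1$ this gives $\|\nabla Pg\|^2\le\rho^2P\|\nabla g\|^2$. The first claim follows by induction on $k$ from \eqref{eq:total}, $R_0g\le\gamma P\|\nabla g\|^2$ and $\Var[Pg(X_0)]=0$.

For $g\in\cW_0$, apply the first claim to $Pg$. By Lemma~\ref{lem:hermite} and \eqref{eq:total},
\[
(1-\rho^2)\Var[Pg(X_k)]\le\rho^2\E[R_0g(X_k)]=\rho^2\{\Var[g(X_{k+1})]-\Var[Pg(X_k)]\}.
\]
This is the second claim for $r=1$, and iteration gives the general case.
\end{proof}

We use Harris' theorem in the form proved by \citet{hm}. Suppose that a Markov kernel $\mathsf K$ satisfies $\mathsf K\omega\le\kappa\omega+B$ with $\omega\ge1$ and $\kappa<1$. Suppose also that $\mathsf K(y,\cdot)\ge\eta\nu$ on $\{\omega\le B'\}$, for some $B'>2B/(1-\kappa)$, $\eta>0$ and probability measure $\nu$. Then $\mathsf K$ has a unique invariant law $\nu_*$, and $|\mathsf K^lg-\nu_*(g)|\le C\rme^{-cl}\omega$ whenever $|g|\le\omega$. The constants $C,c>0$ depend only on $(\kappa,B,B',\eta)$. The Lyapunov function below is the one used for ULA by \citet{dm}.

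\begin{lemma}\label{lem:erg}
Assume \Hyp{H:diss} and $\gamma\le\min(1/2,2\mu)$. Then $P$ has a unique invariant law $\pi_\gamma$. For each $a\in(0,\mu]$ there are $C,c>0$, independent of $\gamma$, such that for all $k\ge0$ and $|g|\le\omega_a$,
\[
P^k\omega_a\le C\omega_a,\qquad\pi_\gamma(\omega_a)\le C,\qquad|P^kg-\pi_\gamma(g)|\le C\rme^{-c\gamma k}\omega_a .
\]
On each ball, the density of $\pi_\gamma$ has a positive lower bound independent of $\gamma$.
\end{lemma}
\begin{proof}
By \Hyp{H:diss}, $\|T(y)\|^2\le\|y\|^2+2\gamma(c_0-\mu\|y\|)$. Concavity of the square root gives
\[
\E\langle\Phi(y,Z)\rangle\le\langle y\rangle+\gamma\psi(y),\qquad\psi(y)=(c_0+d/2-\mu\|y\|)/\langle y\rangle .
\]
The map $z\mapsto\langle\Phi(y,z)\rangle$ is $\sqrt\gamma$-Lipschitz, so Gaussian concentration yields $P\omega_a\le\omega_a\exp\{a\gamma(\psi+a/2)\}$. The function $\psi$ is bounded, and $\psi\le-3\mu/4$ outside a ball. Hence $P\omega_a\le\rme^{-a\mu\gamma/4}\omega_a+C\gamma$, and
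\begin{equation}\label{eq:drift}
P^k\omega_a\le\rme^{-a\mu\gamma k/4}\omega_a+C .
\end{equation}

Let $N=\lceil1/\gamma\rceil$ and $\|y\|,\|y'\|\le R$. Let $(\beta_l)_{0\le l\le N}$ be the random walk with increments $\mathcal N(0,\gamma\Id)$, started at $y$ and conditioned on $\beta_N=y'$. The density of $P^N(y,\cdot)$ at $y'$ equals the density of $\mathcal N(y,N\gamma\Id)$ at $y'$, multiplied by
\[
\E\exp\Bigl\{-\sum_{l=1}^N\ps{b(\beta_{l-1})}{\beta_l-\beta_{l-1}}-\frac\gamma2\sum_{l=1}^N\|b(\beta_{l-1})\|^2\Bigr\}.
\]
With $q=N-l+1$, we have
\[
\E[\beta_l-\beta_{l-1}\mid\beta_{l-1}]=(y'-\beta_{l-1})/q,\qquad\E\|y'-\beta_{l-1}\|^2\le C_Rq\gamma,\qquad\E\|b(\beta_{l-1})\|^2\le C_R .
\]
The mean of the exponent is therefore at least $-C_R\{\sum_{q\le N}\sqrt{\gamma/q}+N\gamma\}\ge-5C_R$. By Jensen's inequality, the density is at least some $c_R>0$ that does not depend on $\gamma$.

Harris' theorem now applies to $P^N$ with constants independent of $\gamma$. Its invariant law $\pi_\gamma$ is $P$-invariant by uniqueness, and \eqref{eq:drift} gives the stated bounds for all $k$. The lower bound on the density follows from $\pi_\gamma=\pi_\gamma P^N$ and $\pi_\gamma(\omega_a)\le C$.
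\end{proof}

\begin{lemma}\label{lem:limit}
Assume \Hyp{H:smooth}$(2)$ and \Hyp{H:diss}. The diffusion \eqref{eq:sde} has a unique invariant law $\pi$, and $\pi(\omega_\mu)<\infty$. The laws of $\X_t^x$, $t>0$, have densities, and $\pi$ has a density that is locally bounded away from zero. As $\gamma\to0$, $\pi_\gamma\to\pi$ in total variation. For $f\in\cW_0$, we have $\pi_\gamma(f)\to\pi(f)$, and
\[
\hat f_\gamma=\gamma\sum_{r\ge0}\{P^rf-\pi_\gamma(f)\}\longrightarrow\hat f\quad\text{pointwise}.
\]
If also $|f|\le\omega_a$ with $0<a\le\mu$, then $|\hat f_\gamma|\le C\omega_a$ and $|\E[f(\X_t^x)]-\pi(f)|\le C\rme^{-ct}\omega_a(x)$, with $C,c>0$ independent of $f$, $\gamma$, $t$ and $x$.
\end{lemma}
\begin{proof}
Fix $t>0$ and let $k=\lfloor t/\gamma\rfloor$. Since $b$ is Lipschitz, $X_k$ converges in law to $\X_t^x$ as $\gamma\to0$. For small $\gamma$, Lemma~\ref{lem:ibp}(i) with a constant vector field gives
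\[
|\E[g(X_k+v)]-\E[g(X_k)]|\le C_t\|v\|\sup|g|,\qquad g\in C_c^\infty(\R^d),\ v\in\R^d .
\]
The densities of $X_k$ are thus tight and equicontinuous under translations in $L^1$. By the Kolmogorov--Riesz criterion, the convergence holds in total variation.

By Lemma~\ref{lem:erg}, the total variation distance between $\pi_\gamma$ and the law of $\X^x_t$ is at most $C\rme^{-ct}\omega_\mu(x)+o(1)$ as $\gamma\to0$. Since $t$ is arbitrary, $\pi_\gamma$ converges in total variation to a law $\pi$. For every $x$, the law of $\X^x_t$ tends to $\pi$ as $t\to\infty$, so $\pi$ is the unique invariant law.

The moment bounds and the density bounds of Lemma~\ref{lem:erg} pass to the limit. The uniform bounds on the integrals of $\omega_\mu$ extend both convergences in $\gamma$ to integrands in $\cW_0$. The two estimates now follow from Lemma~\ref{lem:erg}. Finally,
\[
\hat f_\gamma(x)=\int_0^\infty\{P^{\lfloor t/\gamma\rfloor}f(x)-\pi_\gamma(f)\}\,\rmd t\longrightarrow\hat f(x)
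\]
by dominated convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akahori et~al.(2013)]{aao}
J.~Akahori, T.~Amaba, and K.~Okuma.
A discrete-time Clark--Ocone formula and its application to an error analysis.
arXiv:1307.0673, 2013.

\bibitem[Bakry et~al.(2014)]{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem[Belomestny et~al.(2016)]{bhu}
D.~Belomestny, S.~H\"afner, and M.~Urusov.
Regression-based variance reduction approach for strong approximation schemes.
arXiv:1612.03407, 2016.

\bibitem[Belomestny et~al.(2022)]{bms}
D.~Belomestny, E.~Moulines, and S.~Samsonov.
Variance reduction for additive functionals of Markov chains via martingale representations.
\emph{Statistics and Computing}, 32(1), article 16, 2022. arXiv:1903.07373.

\bibitem[Brosse et~al.(2018)]{brosse}
N.~Brosse, A.~Durmus, S.~Meyn, E.~Moulines, and A.~Radhakrishnan.
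Diffusion approximations and control variates for MCMC.
arXiv:1808.01665, 2018.

\bibitem[Chen and Gatmiry(2023)]{cg}
Y.~Chen and K.~Gatmiry.
When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm?
arXiv:2304.04724, 2023.

\bibitem[Dellaportas and Kontoyiannis(2012)]{dk}
P.~Dellaportas and I.~Kontoyiannis.
Control variates for estimation based on reversible Markov chain Monte Carlo samplers.
\emph{J. R. Stat. Soc. Ser. B}, 74(1):133--161, 2012.

\bibitem[Durmus and Moulines(2017)]{dm}
A.~Durmus and E.~Moulines.
Nonasymptotic convergence analysis for the unadjusted Langevin algorithm.
\emph{Ann. Appl. Probab.}, 27(3):1551--1587, 2017.

\bibitem[Hairer and Mattingly(2011)]{hm}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

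\bibitem[Henderson and Glynn(2002)]{hg}
S.~G. Henderson and P.~W. Glynn.
Approximating martingales for variance reduction in Markov process simulation.
\emph{Math. Oper. Res.}, 27(2):253--271, 2002.

\bibitem[Mijatovi\'c and Vogrinc(2017)]{mv}
A.~Mijatovi\'c and J.~Vogrinc.
Asymptotic variance for random walk Metropolis chains in high dimensions: logarithmic growth via the Poisson equation.
arXiv:1707.08510, 2017.

\bibitem[Milstein and Tretyakov(2009)]{mt}
G.~N. Milstein and M.~V. Tretyakov.
Practical variance reduction via regression for simulating diffusions.
\emph{SIAM J. Numer. Anal.}, 47(2):887--910, 2009.

\bibitem[Newton(1994)]{newton}
N.~J. Newton.
Variance reduction for simulated diffusions.
\emph{SIAM J. Appl. Math.}, 54(6):1780--1805, 1994.

\bibitem[Nishimura et~al.(2021)]{nyy}
T.~Nishimura, K.~Yasutomi, and T.~Yuasa.
Higher-order error estimates of the discrete-time Clark--Ocone formula.
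arXiv:2101.07087, 2021.

\bibitem[Nualart(2006)]{nualart}
D.~Nualart.
\emph{The Malliavin Calculus and Related Topics}.
Springer, second edition, 2006.

\bibitem[Wang(2014)]{wang}
F.-Y. Wang.
Integration by parts formula and shift Harnack inequality for stochastic equations.
\emph{Ann. Probab.}, 42(3):994--1019, 2014.

\end{thebibliography}

\end{document}
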